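\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{mechanism}{Mechanism}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\one}{\mathbf{1}}

\title{A Randomized Truthful Constant-Factor Mechanism for the
$m$-Capacitated Facility Location Problem on the Line\\
with Fixed Percentage Capacities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper considers the $m$-Capacitated Facility Location Problem ($m$-CFLP) on the line when every facility can serve a fixed percentage of the $n$ agents.
We prove that for every $m$ and every $\gamma>0$ there is a constant $C(m,\gamma)$ with the following property.
If all capacities are at least $\gamma n$ and add up to at least $n$, then there is a randomized mechanism without money that is truthful in expectation and whose expected Social Cost is at most $C(m,\gamma)$ times the optimum on every instance.
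The capacities may be unequal and may leave any amount of spare room.
To our knowledge, the published worst-case ratios grow linearly with $n$, and for $m\ge3$ they require equal capacities with no spare room.
As a consequence, for fixed percentage capacities, a mechanism that knows nothing about the prior has a Bayesian approximation ratio that is bounded uniformly over all priors and all $n$.
Our constant is very large, and the mechanism occasionally places a facility outside the range of the reports.
\end{abstract}

\section{Introduction}

In the $m$-Capacitated Facility Location Problem ($m$-CFLP), $n$ agents report their positions on a line.
A mechanism then builds $m$ facilities of given capacities and tells each agent which facility serves her \cite{aziz2020}.
Every agent wants to be served close to her true position, and no payments are allowed.
The designer looks for a \emph{truthful} mechanism whose Social Cost, the sum of the agents' distances, is close to the optimum \cite{procaccia2013}.

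Worst-case guarantees for this problem have been weak.
The known ratios grow linearly with $n$, and they cover only two facilities \cite{aziz2020,walsh2022,awz2024} or identical facilities whose total capacity is exactly $n$ \cite{awz2024}.
The scarcity of such guarantees led Auricchio, Zhang, and Zhang \cite{azz2023} to a Bayesian analysis.
They fix the percentage $q_j$ of the population that facility $j$ can serve, draw the agents independently from a prior $\mu$, and let $n$ grow.
Under regularity assumptions, the Bayesian approximation ratio of their Extended Ranking Mechanisms (ERMs) has a finite limit.
That limit depends on $\mu$, however, and it can be arbitrarily large.

This leaves a basic question open.
Once the percentages are fixed, is a distributional assumption needed to keep the efficiency loss bounded as the population grows?
We show that it is not, provided that the mechanism may randomize.

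\subsection{Our Contribution and Structure of the Paper}

Our main result is Theorem~\ref{thm:main}.
\emph{For any number $m$ of facilities on the line, with capacities at least $\gamma n$ and total capacity at least $n$, there is a truthful-in-expectation mechanism whose worst-case approximation ratio for the Social Cost depends only on $m$ and $\gamma$.}
This covers every percentage capacity vector of \cite{azz2023}, including those in which some facilities are redundant.
It cannot be achieved by deterministic anonymous mechanisms, whose ratio is linear in $n$ already for equal capacities \cite{awz2024}.

The theorem settles the dependence on $n$ and nothing finer.
Our constant is a tower of exponentials of height $O(m)$, and we make no claim about running time.
We also use two freedoms of the model: an agent need not be assigned to her nearest facility, and a facility may be built anywhere on the line.

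The main difficulty is that a bounded ratio requires exact counting.
One extra agent in a cluster can force a facility to leave a distant cluster, so the decision cannot be left to a small sample.
Every report must be able to influence the outcome, and no agent may profit from that influence.

In Section~\ref{sec:rule}, we define the \emph{Capped Proportional Rule} and bound its cost.
It samples locations in proportion to distance, but only where a facility can be released cheaply, and then rations the capacity at random.

In Section~\ref{sec:incentives}, we show that this rule, mixed with a simple auxiliary rule, becomes strictly truthful if the agents bear suitable surcharges.
The key step is a stability estimate.
The cost of releasing a facility takes only boundedly many orders of magnitude, so a threshold drawn on a long logarithmic scale is rarely sensitive to a single report.

In Section~\ref{sec:main}, we replace the surcharges by actual travel and obtain a mechanism without money.
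We then derive the Bayesian guarantee.

\subsection{Related Work}

The strategic $m$-CFLP is due to Aziz et al.\ \cite{aziz2020}, and Walsh \cite{walsh2022} studied it axiomatically.
The closest worst-case results are those of Auricchio, Wang, and Zhang \cite{awz2024}.
For $m$ facilities of capacity $k$ and $n=km$, they give a deterministic mechanism of ratio $k\lfloor m/2\rfloor+1$ and a lower bound of the same order for deterministic anonymous mechanisms.
We take the formulation in percentages from \cite{azz2023}.

Without capacities, the Proportional Mechanism of Lu et al.\ \cite{lu2010} has ratio $4$ for two facilities.
Fotakis and Tzamos \cite{ft-winner} obtained ratio $4m$ for $m$ facilities by requiring each sampled agent to use the facility built at her report.
Our sampling rule builds on theirs.
Recent work treats more than two uncapacitated facilities without that requirement \cite{ams2026,jia2026}.
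These mechanisms do not address capacities, under which a facility built at an outlier may force a constant fraction of the population to travel there.

We borrow several other ideas.
Placing a facility at a random endpoint of an interval comes from the Equal Cost mechanism \cite{ft-concave}.
Combining an insensitive rule with a strictly truthful one is in the spirit of Nissim, Smorodinsky, and Tennenholtz \cite{nissim2012}.
Our surcharges are a form of money burning \cite{hartline2008}, and we construct them with the help of Groves payments \cite{groves1973} and the integral formula for monotone rules \cite{myerson1981}.

\section{Preliminaries}

\paragraph{The $m$-Capacitated Facility Location Problem.}
There are $n$ agents with reports $\vec x\in\RR^n$ and $m$ facilities with integer capacities $c_1\ge\dots\ge c_m$, where $\sum_f c_f\ge n$.
A \emph{solution} gives each facility a position in $\RR$ and assigns each agent to one facility.
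The \emph{load} of facility $f$, that is, the number of agents assigned to it, must be at most $c_f$.
Facilities may share a position.
The Social Cost $SC$ is the sum of the distances between the agents and their facilities, and $\OPT$ is its minimum.

\paragraph{Mechanism Design and the Worst-Case Analysis.}
A \emph{rule}, or mechanism, maps each profile to a lottery over solutions.
Its approximation ratio is at most $C$ if $\EE[SC]\le C\cdot\OPT$ on every profile.

Whenever we discuss incentives, we fix an agent $i$ and the reports of the others.
We write $t$ for her true position, $s$ for her report, and $\delta=|t-s|$.
If a quantity $Q$ depends on the profile, $Q(s)$ is its value when she reports $s$.
Let $Y_s$ be the random position of her facility and let $D(t,s)=\EE|t-Y_s|$.
Note that $|D(t,s)-D(s,s)|\le\delta$.
The rule is \emph{truthful in expectation} if $D(t,t)\le D(t,s)$ for all $i$, $t$, $s$, and all reports of the others.

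\paragraph{Potentials.}
A \emph{potential} of a rule for agent $i$ is a function $u:\RR\to\RR$ whose \emph{surcharge} $b(s)=u(s)-D(s,s)$ is nonnegative.
Its \emph{slack} is
\[
\Delta(t,s)=D(t,s)+b(s)-u(t)=D(t,s)-D(s,s)+u(s)-u(t).
\]
This is what she would lose by lying if every report $s$ were charged $b(s)$.
If rules are mixed with probabilities that do not depend on the reports, then potentials, surcharges, and slacks mix linearly.

\paragraph{Hosts and Sites.}
A \emph{host set} $S$ is a nonempty set of at most $m$ agents with distinct reports.
These reports are its \emph{sites}.
We write $S+z$ for $S\cup\{z\}$.
Let $d_S(y)$ be the distance from $y$ to the nearest site, and let $V_S=\sum_j d_S(x_j)$.
A solution is \emph{supported on $S$} if its set of facility positions equals the set of sites.
Let $\Psi_S$ be the least cost of such a solution.
Let $\Phi_S$ be the least cost of a solution that has a facility at every site, the other facilities being anywhere.
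Then $\OPT\le\Phi_S\le\Psi_S$ and $V_S\le\Psi_S$, and $\Phi_S=\Psi_S$ if $|S|=m$.
All these quantities are $1$-Lipschitz in the report of any non-host.

\begin{lemma}\label{lem:project}
Consider a host set $S$ and a solution of cost $Z$.
A facility at $y$ with load $\ell$ satisfies $\ell\,d_S(y)\le Z+V_S$.
Moving every facility to a nearest site gives a solution of cost at most $2Z+V_S$.
\end{lemma}

\begin{proof}
If agent $j$ is served at $y$, then $d_S(y)\le|x_j-y|+d_S(x_j)$.
Sum this over the agents of one facility for the first claim, and over all agents for the second.
\end{proof}

\paragraph{Basic Assumptions.}
We fix $m$ and $\gamma>0$ and assume $c_m\ge\gamma n$.
Until the proof of Theorem~\ref{thm:main}, we also assume $m\ge2$, $n\ge4$, and $\gamma n\ge2$.

\section{The Capped Proportional Rule}\label{sec:rule}

Our rule first selects a host set and then distributes the facilities and the agents among its sites.
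We describe the second part first.

\begin{mechanism}[Rationing Rule on $S$]
Round each report $x_j$ to its nearest site $\hat x_j$, breaking ties to the left.
Draw independent weights $w_j$ uniformly from $(0,1)$.
Call a map $\sigma$ from agents to sites admissible if it sends every host to her own site and is realized by a solution supported on $S$.
Return a solution that realizes an admissible map minimizing
\[
\sum_{j}\big(w_j\,|\hat x_j-\sigma(j)|\big)^n ,
\]
with ties broken in a fixed order.
\end{mechanism}

To add a site to a host set with $|S|<m$, we must release a facility from an existing site.
A \emph{mode} is a pair $(a,\ell)$, where $a$ is a site and $\ell\in\{1,2,4,\dots\}$ is at most $2n$.
Let $B(a,\ell)$ be the least cost of a solution supported on $S$ that has at least two facilities at $a$, one of which has load at most $\ell$.
We set $B(a,\ell)=\infty$ if there is no such solution.
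Whether $B(a,\ell)$ is finite does not depend on the reports, and it is finite for $\ell\ge n$.
When finite, it is $1$-Lipschitz in the report of any non-host.

Let $K=4(m+1)$.
The \emph{candidates} are the agents $z$ with $d_z:=d_S(x_z)>0$.
For a candidate $z$ and a time $\tau>0$, set
\[
\beta_z(\tau)=\min\{B(a,\ell):\ \tau\,\ell\,|x_z-a|\le K\},
\]
with $\min\emptyset=\infty$.
This function is nondecreasing in $\tau$.
Given a threshold $R>0$, the pair $(z,\tau)$ is \emph{eligible} if $\tau\beta_z(\tau)\le R$.
The eligible times of $z$ form a bounded interval $(0,\tau_z]$.
We give the pairs $(z,\tau)$ the measure $d_z\,\mathrm d\tau$, so the eligible pairs up to time $\tau$ have measure
\[
H(\tau)=\sum_z d_z\min\{\tau,\tau_z\}.
\]

\begin{mechanism}[Capped Proportional Rule with parameters $L_1,\dots,L_{m-1}>0$]
Let $S$ consist of one uniformly random agent.
While $k=|S|<m$, run the following \emph{round}.
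\begin{enumerate}
\item[(i)] Draw $\theta$ uniformly from $[0,L_k]$ and set $R=Ke^{\theta}$.
\item[(ii)] Draw an eligible pair $(z,\tau)$ with density $2(1-H(\tau))_+\,d_z\,\mathrm d\tau$ and add $z$ to $S$.
With the remaining probability $(1-H(\infty))_+^2$, the outcome is \textsc{stop} and no further round is run.
\end{enumerate}
Finally, run the Rationing Rule on the resulting host set $S^*$.
\end{mechanism}

The \emph{level} of an outcome is $T=R/\tau$ for a pair $(z,\tau)$, and $T=0$ for \textsc{stop}.
For an eligible pair, take a mode that attains $\beta_z(\tau)$ and move the released facility to $x_z$.
Since $K\le R$, this gives
\begin{equation}\label{eq:level}
V_S\le\Psi_S\le T\qquad\text{and}\qquad\Psi_{S+z}\le2T .
\end{equation}
Given $R$, candidate $z$ is selected with probability $P(z)\le2d_z\tau_z$.
Applying \eqref{eq:level} at $\tau=\tau_z$, we obtain
\begin{equation}\label{eq:cap}
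P(z)\,\Psi_{S+z}\le4R\,d_z .
\end{equation}
Since $\sum_z d_z\le\Psi_S$, the process started from a host set of size $k$ satisfies
\begin{equation}\label{eq:growth}
\EE[\Psi_{S^*}]\le\Gamma_k\Psi_S,\qquad\text{where }\ \Gamma_k=\prod_{j=k}^{m-1}\big(1+4Ke^{L_j}\big).
\end{equation}

We also need the process \emph{without $i$}.
In it, the first host is uniform among the other agents, and $i$ is removed from the candidates and hence from $H$.
Her report still enters $B$, $V_S$, $\Psi_S$, and $\Phi_S$.
We write $\EE^-$ for expectations in this process.
Inequalities \eqref{eq:level}--\eqref{eq:growth} hold for it as well.
Let $\rho_i=\min_{j\ne i}|x_i-x_j|$.

\begin{theorem}\label{thm:cost}
There is a constant $C$, depending only on $m$ and $L_1,\dots,L_{m-1}$, such that
\[
\EE[\Psi_{S^*}]\le C\cdot\OPT\qquad\text{and}\qquad\EE^-[\Psi_{S^*}]\le C\,(\OPT+\rho_i).
\]
\end{theorem}

\begin{proof}
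Let $\rho=0$ for the original process and $\rho=\rho_i$ for the process without $i$.
Suppose agent $z$ has cost $r$ in a fixed optimal solution.
Moving her facility to $x_z$ shows that $\Phi_{\{z\}}\le\OPT+nr$.
So the first host $z$ satisfies $\EE[\Phi_{\{z\}}]\le3\,\OPT$ in both processes.
It is therefore enough to prove, for one round and each $R$, that
\begin{equation}\label{eq:oneround}
\sum_zP(z)\,\Phi_{S+z}+P(\textsc{stop})\,\Psi_S\le C'(\Phi_S+\rho),
\end{equation}
with $C'$ depending only on $m$ and $L_k$.

Fix a solution attaining $\Phi=\Phi_S$, and let $r_j$ be the cost of agent $j$ in it.
Let $Q$ be the largest value of $\ell\,d_S(y)$ over its facilities, where $y$ is the position and $\ell$ the load.
Then $V_S\le\Phi+mQ$.
If $Q\le8(\Phi+\rho)$, then \eqref{eq:oneround} follows from \eqref{eq:cap} and from the bound $\Psi_S\le2\Phi+V_S$ of Lemma~\ref{lem:project}.

Assume now that $Q>8(\Phi+\rho)$.
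Write $Q=\ell^*d^*$ for a facility at $y^*$ with load $\ell^*$ and $d^*=d_S(y^*)$.
More than $3\ell^*/4$ of its agents are within $d^*/2$ of $y^*$.
Hence at least $\ell^*/2$ candidates are within $d^*/2$ of $y^*$, even in the process without $i$.
For $\ell^*\ge2$ this follows by counting.
If $\ell^*=1$ and the agent served is the excluded agent $i$, then her nearest neighbour is within $\Phi+\rho<d^*/8$ of $y^*$.

Let $a$ be a site nearest to $y^*$, and let $\ell$ be the power of two in $[\ell^*,2\ell^*)$.
By Lemma~\ref{lem:project}, $B(a,\ell)\le2\Phi+V_S\le(m+1)Q$.
Each of the candidates above has $d_z\ge d^*/2$ and $\ell|x_z-a|\le3Q$, so she is eligible at time $4/Q$.
Thus $H(4/Q)\ge1$.
It follows that the round never stops and that $P(z)\le8d_z/Q$ for every $z$.

If $r_z\ge d_z/2$, then \eqref{eq:cap} gives $P(z)\Phi_{S+z}\le8Rr_z$.
If $r_z<d_z/2$, let $y$ and $\ell_0$ be the position and the load of her facility.
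Then $d_S(y)>d_z/2$, so this facility is not at a site and we may move it to $x_z$.
Hence $\Phi_{S+z}\le\Phi+\ell_0r_z$, and
$P(z)\ell_0r_z\le16\,\ell_0d_S(y)\,r_z/Q\le16r_z$.
Summing over $z$ proves \eqref{eq:oneround}.
\end{proof}

\section{The Incentive Analysis}\label{sec:incentives}

We now construct a potential for the Capped Proportional Rule, working backwards from its last step.
Its slack will be positive up to an error term, which an auxiliary rule offsets.

\subsection{Two Auxiliary Rules}

The \emph{Optimal Rule} returns an optimal solution.
The function $u(s)=\OPT(s)$ is a potential for it.
Its slack is nonnegative, because $D(t,s)+b(s)$ is the Social Cost of a solution for the true profile.

\begin{mechanism}[Endpoint Rule]
Partition the agents into $m$ possibly empty groups of sizes at most $c_1,\dots,c_m$ so as to minimize the sum $\Theta$ of the diameters of the groups.
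Serve each nonempty group by its own facility, placed at the leftmost or the rightmost report of the group with probability $1/2$ each.
\end{mechanism}

The function $\Theta$ is $1$-Lipschitz in each report, and $\Theta\le\OPT$.
A truthful agent's expected cost is half the diameter of her group, so $\Theta/2$ is a potential.
We denote its slack by $e(t,s)$ throughout the paper.

\begin{lemma}\label{lem:endpoint}
\begin{enumerate}
\item[(i)] We have $e(t,s)\ge0$ and $2e(t,s)\ge\delta-\min\{\Theta(s),\Theta(t)\}$.
\item[(ii)] Let $a\in\RR$ and $g>0$.
Suppose that $\Theta(a)\le g/100$ and that no other agent reports in $(a+g/100,\,a+99g/100)$.
Then $\chi(s)=\min\{\max\{s-a,\,g/16\},\,g/8\}$ satisfies $|\chi(t)-\chi(s)|\le13\,e(t,s)$ for all $s,t$.
The mirror image of this statement also holds.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $h$ be the distance from $t$ to the convex hull of the group of $i$ when she reports $s$.
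Then $e(t,s)=h+(\Theta(s)-\Theta(t))/2$.
Moreover, $\Theta(t)\le\Theta(s)+h$ and $\delta\le\Theta(s)+h$.
Hence $2e\ge h\ge\max\{0,\delta-\Theta(s)\}$, and $2e\ge h+\Theta(s)-\Theta(t)\ge\delta-\Theta(t)$.
This proves (i).

For (ii), take $a=0$ and let $l=\min\{s,t\}$ and $r=\max\{s,t\}$.
We may assume that $\chi(s)\ne\chi(t)$, so $l<g/8$ and $r>g/16$.
Since $\Theta(l)\le|l|+g/100$, part (i) gives $2e\ge r-2l_+-g/100$.
If $r-2l_+\ge g/50$, then $e\ge g/200$, which suffices because $\chi$ varies by at most $g/16$.

Otherwise $g/100<l\le r<0.27g$.
Then $\Theta(s)\le0.28g$, so all other members of her group report at most $g/100$.
If she is alone in her group, then $h=\delta$ and $\Theta(t)\le\Theta(s)$.
If she is not, then $h=(t-s)_+$ and $\Theta(t)\le\Theta(s)+t-s$.
In both cases $e\ge\delta/2\ge|\chi(t)-\chi(s)|/2$.
\end{proof}

\subsection{The Rationing Rule}

The next lemma is where the lower bound on the capacities is used.

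\begin{lemma}\label{lem:ration}
There is a constant $C_0$, depending only on $m$ and $\gamma$, such that for every host set $S$ and every $i\notin S$, the Rationing Rule on $S$ has a potential $u$ with
\[
u(s)\le d_S(s)+\frac{C_0}{n}\Psi_S(s)\qquad\text{and}\qquad\Delta(t,s)\ge-\frac{C_0}{n}\,e(t,s).
\]
\end{lemma}

\begin{proof}
Write $\Psi=\Psi_S$, and let $C$ denote constants that depend only on $m$ and $\gamma$.
The \emph{cell} of a site is the set of points that are rounded to it.
The law of $Y_s$ depends only on the cell of $s$.

\textbf{The expected displacement.}
We claim that, for $s$ in the cell of $a$,
\begin{equation}\label{eq:disp}
\EE|Y_a-a|\le\frac{4m^3}{\gamma n}\,\Psi(s).
\end{equation}
By continuity of $\Psi$, the bound then holds on the closed cell.

The rounded profile has a solution supported on $S$ of cost at most $\Psi+V_S\le2\Psi$.
Among the cheapest such solutions, take one that serves as many agents as possible at their own rounded position.
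An agent then leaves a site only if that site is filled to capacity by agents of its own cell.
Otherwise she could stay, after swapping with an outsider if necessary.
So a cell that loses agents has more than $c_m$ agents and keeps at least $c_m\ge2$ of them.

Agents in one cell are interchangeable.
We may thus keep the hosts and $i$ at their own sites.
Among the other agents of each cell, we give the longest trips to those with the smallest weights.
Suppose that some agent travels from site $a'$ to site $a''\ne a'$, and let $r$ be the number of agents of $a'$ who travel at least that far.
Then $r|a'-a''|\le2\Psi$.
The weights of these $r$ agents are at most the $r$-th smallest of at least $\gamma n-1$ uniform variables, whose mean is at most $r/(\gamma n)$.
Summing over the pairs of sites, the maximum $Z$ of weight times distance in this admissible map satisfies $\EE[Z]\le2m^2\Psi/(\gamma n)$.
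Moreover, $Z$ is independent of $w_i$.

The map chosen by the rule has objective at most $nZ^n$, so $w_i|Y_a-a|\le2Z$.
Hence $|a'-a|\,P(Y_a=a')\le2\EE[Z]$ for every site $a'$.
Summing over $a'$ proves \eqref{eq:disp}.

\textbf{Monotonicity.}
Fix the weights, and let $y$ and $y'$ be the sites that $i$ receives when she is rounded to $a$ and to $a'>a$.
Adding the two optimality conditions gives
$|a-y|^n+|a'-y'|^n\le|a-y'|^n+|a'-y|^n$.
By strict convexity, $y\le y'$.
Thus $F_s(\xi)=P(Y_s\le\xi)$ is nonincreasing in $s$.
Setting $u_0(s)=\int_0^s(2F_\xi(\xi)-1)\,\mathrm d\xi$, we get
\begin{equation}\label{eq:mono}
D(t,s)-D(s,s)=\int_s^t(2F_s(\xi)-1)\,\mathrm d\xi\ \ge\ u_0(t)-u_0(s).
\end{equation}
The function $b_0(s)=u_0(s)-D(s,s)$ is constant on each cell.
At the midpoint $p$ of two consecutive sites $a<a'$, it jumps by $J_p=D(p,a)-D(p,a')$.
By \eqref{eq:disp}, $|J_p|\le C\Psi(p)/n$.

\textbf{Localizing the jumps.}
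Adding a constant to $b_0$ is not enough, since $\Psi(s)$ may be much smaller than $\Psi(p)$.
We therefore let each jump fade out before it reaches such a point $s$.

A \emph{half-gap} is the segment from a site $a$ to an adjacent midpoint.
Denote its length by $g/2$, and call it \emph{long} if $g>100\,\Psi(a)$.
The \emph{ramp} of a long half-gap consists of its points at distance between $g/16$ and $g/8$ from $a$.
Since $\Theta(a)\le\Psi(a)$ and $V_S(a)\le\Psi(a)$, Lemma~\ref{lem:endpoint}(ii) applies to every ramp.

If $J_p\ge0$, define $b_p$ as follows.
It is $0$ up to and including $p$, and equals $J_p$ from there to the first ramp on the right.
It decreases linearly to $0$ along that ramp and stays $0$ afterwards.
If there is no ramp on the right, it stays equal to $J_p$.
If $J_p<0$, define $b_p$ symmetrically, so that it equals $|J_p|$ at $p$ and immediately to its left.
Let $b=\sum_pb_p\ge0$ and $u(s)=D(s,s)+b(s)$.

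We claim that $\Psi(s)\ge\Psi(p)/C$ wherever $b_p(s)>0$.
On the closed cell of $a$ we have $\Psi(s)\ge|s-a|$ and $|\Psi(s)-\Psi(a)|\le|s-a|$, so $\Psi(s)\ge\Psi(a)/2$.
Walk from $p$ to $s$.
Each of the at most $2m$ half-gaps crossed completely is not long, so $\Psi$ varies on it by a factor of at most $102$.
If the remaining stretch starts at a site, $\Psi$ falls along it by a factor of at most $2$.
If it starts at a midpoint and lies in a half-gap that is not long, the factor is at most $102$.
If it starts at the midpoint of a long half-gap, then $g/16\le\Psi\le g$ along it.
This proves the claim, and hence $b(s)\le C\Psi(s)/n$.
Together with \eqref{eq:disp}, this gives the bound on $u$.

On the ramp used by $b_p$ we have $\Psi\le g$, so the claim also gives $|J_p|\le Cg/n$.
Therefore $u-u_0=b-b_0$ is a constant plus a combination of fewer than $m$ functions $\chi$ from Lemma~\ref{lem:endpoint}(ii), with coefficients of absolute value at most $C/n$.
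The bound on the slack follows from that lemma and \eqref{eq:mono}.
\end{proof}

\subsection{The Stability of a Round}

A report affects a round in two ways: it makes the agent a candidate, and it changes the values $B(a,\ell)$.
We first bound the second effect.
Fix $S$ with $|S|<m$ and $i\notin S$.
For $R>0$, let $\pi^s$ be the law of the outcome of the round without $i$ when she reports $s$.
We compare two reports by the total variation weighted by the level,
\[
N_R=\int T\;\mathrm d|\pi^t-\pi^s| .
\]

\begin{lemma}\label{lem:stable}
There is a constant $\Lambda$, depending only on $m$, such that
$\int_0^\infty N_R\,\frac{\mathrm dR}{R}\le\Lambda\delta$.
\end{lemma}

\begin{proof}
We may assume that some agent other than $i$ is a candidate, so $V_S>0$.

\textbf{The modes have few orders of magnitude.}
We claim that, on any profile, the finite values $B(a,\ell)$ lie in at most $I$ intervals of the form $[h,6h]$ with $h>0$, where $I$ depends only on $m$.

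Let $\hat B(a,\ell)$ be the corresponding value for the rounded profile.
Since $|B-\hat B|\le V_S\le B$, we have $(\hat B+V_S)/3\le B\le\hat B+V_S$.
Fix a placement of the facilities on the sites and the facility whose load is bounded by $\ell$.
The least cost for the rounded profile is then the value of a transportation linear program with at most $m$ sources and $m$ sinks, and $\ell$ appears in one right-hand side.
For each optimal basis, this value has the form $\alpha-\alpha'\ell$ with $\alpha'\ge0$.
The number of placements and bases is bounded in terms of $m$.
Among the powers of two $\ell$ with $\alpha-\alpha'\ell\ge0$, all but at most one satisfy $\alpha-\alpha'\ell\in[\alpha/2,\alpha]$.
The claim follows.

\textbf{A fixed threshold.}
We mark the report of $i$ by a superscript.
Let $\pi^\circ$ and $H^\circ$ correspond to the deadlines $\min\{\tau_z^t,\tau_z^s\}$.
By symmetry and the triangle inequality, it suffices to compare $\pi^t$ with $\pi^\circ$.
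Set
\[
f(\tau)=\one[H^t(\tau)<1]\sum_{z\neq i}d_z\one[\tau_z^s<\tau\le\tau_z^t],
\qquad W_R=\int_0^\infty f(\tau)\frac R\tau\,\mathrm d\tau .
\]
The pairs that are eligible only under $t$ contribute at most $2W_R$ to $\int T\,\mathrm d|\pi^t-\pi^\circ|$.
At a pair that is eligible under both reports, the two densities differ by
\[
2d_z\big(\min\{H^t(\tau),1\}-\min\{H^\circ(\tau),1\}\big)\le2d_z\one[H^\circ(\tau)<1]\int_0^\tau f .
\]
Those of these pairs with $H^\circ(\tau)<1$ have measure at most $1$, and $\frac R\tau\int_0^\tau f\le W_R$.
Hence $\int T\,\mathrm d|\pi^t-\pi^\circ|\le4W_R$.

\textbf{Integrating over the threshold.}
A pair $(z,\tau)$ contributes to $W_R$ only if $\tau\beta^t_z(\tau)\le R<\tau\beta^s_z(\tau)$ and $H^t(\tau)<1$.
The first condition confines $R$ to an interval of length at most $\tau\delta$.
Call the pair \emph{exposed} if $\beta^t_z(\tau)<\infty$ and $H^t(\tau)<1$ at the threshold $R=\tau\beta_z^t(\tau)$.
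Since $H^t$ is nondecreasing in $R$, only exposed pairs contribute.
Thus $\int W_R\,\mathrm dR/R$ is at most $\delta$ times the measure of the exposed pairs.

Fix one of the $I$ intervals $[h,6h]$ for the report $t$.
Let $\mathcal C$ be the set of pairs with $\beta^t_z(\tau)\in[h,6h]$.
Suppose that $(z,\tau)\in\mathcal C$ is exposed, and set $R=\tau\beta^t_z(\tau)\ge\tau h$.
For every $(z',\tau')\in\mathcal C$ with $\tau'\le\tau$, we have $(\tau'/6)\,\beta^t_{z'}(\tau'/6)\le\tau'h\le R$, so $(z',\tau'/6)$ is eligible.
Since $H^t(\tau)<1$, the pairs of $\mathcal C$ up to time $\tau$ have measure at most $6$.
Taking the supremum over the exposed pairs, we see that those in $\mathcal C$ have measure at most $6$.
The lemma follows with $\Lambda=48I$.
\end{proof}

\subsection{A Potential for the Capped Proportional Rule}

We now choose the parameters, from the last round to the first.

\begin{lemma}\label{lem:induction}
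There are $L_1,\dots,L_{m-1}$ and $E_1\ge\dots\ge E_m=C_0$, depending only on $m$ and $\gamma$, with the following property.
For every host set $S$ of size $k$ and every $i\notin S$, the Capped Proportional Rule started from $S$ has a potential $u_S$ such that
\begin{align}
u_S(s)&\le\EE^-\Big[d_{S^*}(s)+\frac{C_0}{n}\Psi_{S^*}(s)\Big],\label{eq:upper}\\
\Delta(t,s)&\ge-\varepsilon_k,\qquad\text{where }\ \varepsilon_k=\frac1n\Big(\frac{m-k}{8m}\,\delta+E_k\,e(t,s)\Big).\label{eq:slack}
\end{align}
\end{lemma}

\begin{proof}
For $k=m$ this is Lemma~\ref{lem:ration}.
Let $k<m$, and assume that the statement holds for $k+1$, so that $L_{k+1},\dots,L_{m-1}$ are fixed.
In this proof, $C$ and $C_1$ denote constants that depend only on $m$, $\gamma$, and these later parameters.
They do not depend on $L_k$.
We write $d=d_S$ and $e=e(t,s)$, and we keep $\theta$ fixed until the last step.

An outcome $\omega$ of the round without $i$ determines a continuation.
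It is the rule started from $S+z$ if $\omega=(z,\tau)$, and the Rationing Rule on $S$ if $\omega=\textsc{stop}$.
Let $D_\omega$, $u_\omega$, and $b_\omega$ refer to this continuation, and set
\[
G_\omega=D_\omega(t,s)+b_\omega(s),\qquad v(s)=\int u_\omega(s)\,\mathrm d\pi^s .
\]
By the induction hypothesis and Lemma~\ref{lem:ration}, $G_\omega\ge u_\omega(t)-\varepsilon_{k+1}$ for every $\omega$.

\textbf{Step 1: the chance of being selected.}
Write $B_s$ for $B$ when $i$ reports $s$, and define
\[
M_s(y)=\min_{(a,\ell)}\big(B_s(a,\ell)+\ell|y-a|\big),\qquad\lambda(s)=\frac{d(s)}{M_s(s)},
\]
with $\lambda(s)=0$ if $d(s)=0$.
Since $M_s(s)\ge\Psi_S(s)\ge d(s)$, we have $0\le\lambda\le1$.
For $\xi\in\{s,y\}$,
\begin{equation}\label{eq:regular}
d(y)\,M_s(s)\le M_\xi(y)\,\big(d(s)+2|s-y|\big).
\end{equation}
To see this, take a mode $(a,\ell)$ attaining $M_\xi(y)$.
Put $\ell'=\ell$ if $\xi=s$, and $\ell'=\ell+1$ if $\xi=y$.
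Then $M_s(s)\le M_\xi(y)+\ell'|s-y|$ and $\ell'd(y)\le M_\xi(y)$.
Combining these with $d(y)\le d(s)+|s-y|$ gives \eqref{eq:regular}.

Let $V^-=\sum_{z\ne i}d_z$, which does not depend on her report.
Call an outcome \emph{early} if it is a pair with $8\tau V^-<1$, and \emph{late} otherwise.
In particular, \textsc{stop} is late.
Early outcomes have probability at most $1/4$ under $\pi^s$.

Let $\nu$ be the law of the actual round under report $s$, restricted to the outcomes in which $i$ is not selected.
If $d(s)=0$, then $\nu=\pi^s$.
Otherwise her candidacy adds $h=d(s)\min\{\tau,\tau_i\}$ to $H(\tau)$, and $(1-H-h)_+\le(1-H)_+(1-h)_+$.
Moreover, $\tau_i\ge1/M_s(s)$ and $V^-\le M_s(s)$, so $h\ge\lambda(s)/8$ at late times.
Hence
\begin{equation}\label{eq:dominate}
\nu\le\pi^s\ \text{ everywhere},\qquad\pi^s-\nu\ge\frac{\lambda(s)}8\,\pi^s\ \text{ on late outcomes}.
\end{equation}

\textbf{Step 2: what a continuation is worth.}
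Let $\omega$ be a pair of level $T$ that is eligible under report $s$.
We claim that
\begin{equation}\label{eq:gain}
G_\omega\ge d(t)-C\Big(\lambda(s)+\frac1n\Big)T .
\end{equation}
Run the continuation with report $s$.
Let $Y$ be the position at which $i$ is served, and let $\Psi^*=\Psi_{S^*}(s)$.
Since $G_\omega\ge\EE|t-Y|\ge d(t)-\EE[d(Y)]$, we have to bound $\EE[d(Y)]$.

Suppose that $d(Y)>0$.
As $Y$ is a report, $d(Y)\le V_S$.
A solution attaining $\Psi^*$ has a facility at $Y$.
Round its load up to a power of two, which is $1$ if the load is $0$.
Lemma~\ref{lem:project} then gives $M_s(Y)\le4\Psi^*+3V_S$.
If $|s-Y|\le2d(s)$, then \eqref{eq:regular} yields $d(Y)\le5\lambda(s)(4\Psi^*+3V_S)$.
Otherwise,
\[
d(Y)\le|s-Y|+d(s)\le3\big(|s-Y|-d(s)\big)\le3\big(|s-Y|-d_{S^*}(s)\big).
\]
The last bracket is always nonnegative.
Given $S^*$, it is zero if $i$ is a host, and otherwise its mean is at most $C_0\Psi^*/n$ by Lemma~\ref{lem:ration}.
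Finally, $V_S\le T$ and $\EE[\Psi^*]\le2\Gamma_{k+1}T$ by \eqref{eq:level} and \eqref{eq:growth}.
This proves \eqref{eq:gain}.
The inequality also holds for \textsc{stop}, where $T=0$ and $d(Y)=0$.

In the other direction, let $\omega$ be a pair of level $T$ that is eligible under report $t$.
Then \eqref{eq:upper}, \eqref{eq:level}, and \eqref{eq:growth} give
\begin{equation}\label{eq:truthbound}
u_\omega(t)\le d(t)+\frac{C}{n}\,T\qquad\text{and}\qquad d(t)\le T .
\end{equation}

\textbf{Step 3: the influence on the other candidates.}
Let
\[
A=\int G_\omega\,\mathrm d\pi^s-\int u_\omega(t)\,\mathrm d\pi^t,
\]
and let $A'$ be the same difference restricted to early outcomes.
We show that
\begin{equation}\label{eq:A}
A\ge-\varepsilon_{k+1}-\frac{2C_0}{n}e-C_1\Big(\lambda(s)+\frac1n\Big)N_R
\qquad\text{and}\qquad A'\ge-\varepsilon_{k+1}-C_1N_R .
\end{equation}
The common part of $\pi^s$ and $\pi^t$ contributes at least $-\varepsilon_{k+1}$ to either quantity.
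The bound on $A'$ then follows from $G_\omega\ge0$ and \eqref{eq:truthbound}.

For $A$, couple the remainders $(\pi^t-\pi^s)_+$ and $(\pi^s-\pi^t)_+$, which have the same mass.
Let $\omega$ and $\omega'$ be the coupled outcomes, with levels $T$ and $T'$.
The integral of $T+T'$ is $N_R$.
At most one of the remainders charges \textsc{stop}.
If $\omega$ is a pair, we use \eqref{eq:truthbound}.
If $\omega=\textsc{stop}$, then $\omega'$ is a pair, so $\Theta(s)\le\Psi_S(s)\le T'$.
Lemma~\ref{lem:endpoint}(i) gives $\delta\le T'+2e$, and hence $\Psi_S(t)\le2T'+2e$.
Lemma~\ref{lem:ration} now gives $u_\omega(t)\le d(t)+2C_0(T'+e)/n$.
In both cases, we subtract the bound on $u_\omega(t)$ from \eqref{eq:gain} for $\omega'$.
The terms $d(t)$ cancel, and \eqref{eq:A} follows.

\textbf{Step 4: the slack of $v$.}
A selected agent is served at her report.
So $D(s,s)\le\int u_\omega(s)\,\mathrm d\nu\le v(s)$, and $v$ is a potential.
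Let
\[
g_\omega=\delta-D_\omega(t,s)+D_\omega(s,s)\ge0,\qquad\bar g=\int_{\rm late}g_\omega\,\mathrm d\pi^s .
\]
Then $D(t,s)-D(s,s)=\delta-\int g_\omega\,\mathrm d\nu$ and $G_\omega=u_\omega(s)+\delta-g_\omega$.
By \eqref{eq:dominate}, the slack of $v$ is
\begin{equation}\label{eq:vslack}
A+\int g_\omega\,\mathrm d(\pi^s-\nu)\ \ge\ A+\frac{\lambda(s)}8\,\bar g .
\end{equation}

\textbf{Step 5: extra slack for small thresholds.}
The bound \eqref{eq:A} loses a term proportional to $\lambda(s)$.
We recover it by lowering the potential when $\theta\le L':=320\,C_1\Lambda$.
For such $\theta$, let $\bar v(s)=\int_{\rm late}u_\omega(s)\,\mathrm d\pi^s$.
By \eqref{eq:upper}, \eqref{eq:cap}, \eqref{eq:growth}, and Lemma~\ref{lem:ration},
\[
0\le\bar v(s)\le d(s)+\frac{C_2}{4n}\Psi_S(s),\qquad\text{where }\ C_2=4C_0\Gamma_{k+1}\big(1+4Ke^{L'}\big).
\]
The constant $C_2$ does not depend on $L_k$.
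Define
\[
\eta(y)=\Big(\lambda(y)-\frac{C_2}n\Big)_+,\qquad
\psi(s)=\sup_{y\in\RR}\ \eta(y)\Big(\bar v(s)-\frac{|s-y|}2\Big).
\]
Comparing with $y=s$, we see that $\psi\ge0$.
We also see that the supremum may be restricted to points with $|s-y|\le2\bar v(s)$ and $\eta(y)\ge\eta(s)$.
For these points, $\eta(y)\le5\lambda(s)$.
Indeed, if $M_s(s)>0$, then \eqref{eq:regular} gives
\[
\lambda(y)\le\frac{d(s)+4\bar v(s)}{M_s(s)}\le5\lambda(s)+\frac{C_2}{n}.
\]
If $M_s(s)=0$, then $\bar v(s)=0$ and $y=s$.

It follows that $\psi(s)/40\le\lambda(s)\bar v(s)/8$.
By \eqref{eq:dominate}, this is at most $v(s)-\int u_\omega(s)\,\mathrm d\nu$, so $v-\psi/40$ is still a potential.
Next, take a maximizing sequence for $\psi(s)$ along which $\eta(y)/40$ converges to some $\alpha$, and use the same points to bound $\psi(t)$.
We obtain
\[
\frac{\psi(t)-\psi(s)}{40}\ge\alpha\Big(\bar v(t)-\bar v(s)-\frac\delta2\Big),
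\qquad\frac{\eta(s)}{40}\le\alpha\le\frac{\lambda(s)}8 .
\]
Since $G_\omega=u_\omega(s)+\delta-g_\omega$, we also have
\[
\bar v(t)-\bar v(s)=\delta\,\pi^s({\rm late})-\bar g-(A-A')\ge\tfrac34\delta-\bar g-A+A'.
\]
Together with \eqref{eq:vslack}, this shows that the slack of $v-\psi/40$ is at least $(1-\alpha)A+\alpha A'+\alpha\delta/4$.
By \eqref{eq:A}, it is therefore at least
\begin{equation}\label{eq:final}
-\varepsilon_{k+1}-\frac{2C_0}ne-2C_1\Big(\lambda(s)+\frac1n\Big)N_R+\Big(\lambda(s)-\frac{C_2}n\Big)\frac\delta{160}.
\end{equation}

\textbf{Step 6: averaging over the threshold.}
Set $L_k=\max\{L',\,16mC_1\Lambda(1+C_2)\}$.
Let $u_S$ be the average, over $\theta\in[0,L_k]$, of $v-\psi/40$ for $\theta\le L'$ and of $v$ for $\theta>L'$.
It is a potential, and it satisfies \eqref{eq:upper} because $\psi\ge0$.
For $\theta>L'$, \eqref{eq:vslack} and \eqref{eq:A} give the bound \eqref{eq:final} without its last term.
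Since $\mathrm d\theta=\mathrm dR/R$, Lemma~\ref{lem:stable} shows that the slack of $u_S$ is at least
\[
-\varepsilon_{k+1}-\frac{2C_0}ne+\frac{\delta}{L_k}\Big[-2C_1\Lambda\Big(\lambda(s)+\frac1n\Big)+\frac{L'}{160}\Big(\lambda(s)-\frac{C_2}n\Big)\Big].
\]
By the choice of $L'$, the terms in $\lambda(s)$ cancel.
By the choice of $L_k$, the last summand is then at least $-\delta/(8mn)$.
This proves \eqref{eq:slack} with $E_k=E_{k+1}+2C_0$.
\end{proof}

From now on, the parameters are those of Lemma~\ref{lem:induction}.
The uniform choice of the first host absorbs the remaining error in $\delta$.

\begin{theorem}\label{thm:potential}
There is a constant $C_3\ge1$, depending only on $m$ and $\gamma$, such that the Capped Proportional Rule satisfies $\EE[SC]\le C_3\OPT$ and has, for each agent $i$, a potential $u_i^*$ with slack
\[
\Delta(t,s)\ge\frac{3\delta}{8n}-\frac{E_1}{n}\,e(t,s).
\]
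Moreover, on every profile and for every facility of an optimal solution with position $y$ and load $\ell\ge1$,
\begin{equation}\label{eq:share}
u_i^*\le|x_i-y|+\frac{C_3}{\ell}\,(\OPT+\rho_i).
\end{equation}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:ration}, the expected cost of the Rationing Rule on $S^*$ is at most $(1+C_0)\Psi_{S^*}$.
Theorem~\ref{thm:cost} then bounds $\EE[SC]$.

Let $v$ be the average of $u_{\{z\}}$ over $z\ne i$.
It is a potential for the rule conditioned on the first host not being $i$.
Its slack $\Delta'$ satisfies $\Delta'\ge-\varepsilon_1$ and $v(t)-v(s)\le\delta-\Delta'$.
The function $u_i^*=(1-\frac1{2n})v$ is a potential for the whole rule, and its slack is
\[
\frac\delta n+\Big(1-\frac1n\Big)\Delta'-\frac{v(t)-v(s)}{2n}
\ \ge\ \frac\delta{2n}+\Big(1-\frac1{2n}\Big)\Delta'
\ \ge\ \frac\delta{2n}-\varepsilon_1 .
\]
This gives the claimed slack.
Finally, Lemma~\ref{lem:project} gives $d_{S^*}(x_i)\le|x_i-y|+(\OPT+\Psi_{S^*})/\ell$.
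So \eqref{eq:share} follows from \eqref{eq:upper}, $\ell\le n$, and Theorem~\ref{thm:cost}.
\end{proof}

\section{The Truthful Mechanism}\label{sec:main}

It remains to impose the surcharges without money.
We do so by sending the smallest facility far away with small probability.
This facility may have to serve many agents, so no agent's surcharge can be too large a share of the total.
Let
\[
\kappa=\max\{1,\ n-c_1-\dots-c_{m-1}\}\le c_m,\qquad E_0=4(3C_3+E_1+3).
\]
For $n\ge8(E_0+E_1)$, the \emph{Mixed Rule} runs the Optimal Rule with probability $E_0/n$, the Endpoint Rule with probability $E_1/n$, and the Capped Proportional Rule otherwise.

\begin{lemma}\label{lem:mixed}
Let $n\ge8(E_0+E_1)$.
The Mixed Rule has potentials $u_1,\dots,u_n$, with surcharges $b_1,\dots,b_n$, such that:
\begin{enumerate}
\item[(i)] every slack is at least $\delta/(8n)$;
\item[(ii)] $\sum_iu_i\le C\cdot\OPT$ on every profile, where $C$ depends only on $m$ and $\gamma$;
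\item[(iii)] if $\OPT>0$, then $0<\kappa b_i<\sum_jb_j$ for every $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $u$ be the mixture of the potentials $\OPT$, $\Theta/2$, and $u_i^*$.
The Endpoint Rule offsets the term in $e$ of Theorem~\ref{thm:potential}, so the slack of $u$ is at least $\frac78\cdot\frac{3\delta}{8n}\ge\frac\delta{4n}$.
Also $u\le u_i^*+(E_0+E_1)\OPT/n$.

We first lower the potential of isolated agents.
Let $O_i$ be the least cost of a solution in which $i$ has a facility to herself, with $O_i=\infty$ if there is none.
It does not depend on her report, and $\OPT(s)\le O_i$ for all $s$.
Replace $u$ by $\min\{u,C_4O_i\}$, where $C_4=(C_3+2)(1+8C_3)$.
This is still a potential, since $D(s,s)\le C_3O_i$.
If $u(s)\le C_4O_i$, the slack at $(t,s)$ does not decrease.

Suppose that $u(s)>C_4O_i$.
By \eqref{eq:share}, $u(s)\le(C_3+2)(O_i+\rho_i(s))$, so $\rho_i(s)>8C_3O_i$.
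The Capped Proportional Rule builds facilities only at reports.
By Markov's inequality, it serves $i$ at $s$ with probability at least $7/8$.
The Mixed Rule does so with probability at least $3/4$, and hence $D(t,s)-D(s,s)\ge\delta/2$.
The truncated potential is maximal at $s$, so its slack is at least $\delta/2$.

Let $u_i$ be the truncated potential plus $\OPT/(8n)$.
Since $\OPT$ is $1$-Lipschitz, (i) holds.

For (ii), fix an optimal solution.
At most $m$ agents are alone at their facility, and each of them has $O_i=\OPT$.
Every other agent has $\rho_i\le\OPT$.
Summing \eqref{eq:share} over these other agents gives at most $(1+2mC_3)\OPT$.
This proves (ii).

For (iii), note that $b_j\ge\OPT/(8n)>0$ for all $j$, which settles the case $\kappa=1$.
Let $\kappa\ge2$.
Then every facility has load at least $\kappa$ in every solution.
So $\kappa\le n/2$, no potential was truncated, and $\rho_i\le\OPT$.
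Let $d^*(y)$ be the distance from $y$ to the nearest facility of the fixed optimal solution.
By \eqref{eq:share}, $u_i^*\le d^*(x_i)+2C_3\OPT/\kappa$.

If a solution of cost $SC$ has a facility at $y$, then summing over its agents gives $\kappa\,d^*(y)\le SC+\OPT$.
The expected cost of $i$ in the Capped Proportional Rule is therefore at least $d^*(x_i)-(C_3+1)\OPT/\kappa$.
So her surcharge in that rule is at most $(3C_3+1)\OPT/\kappa$, and
\[
\kappa b_i\le\Big(3C_3+1+\frac{E_0+E_1+1}2\Big)\OPT<\frac34E_0\,\OPT .
\]
On the other hand, the Optimal Rule alone contributes $\frac{E_0}{n}(n-1)\OPT\ge\frac34E_0\OPT$ to $\sum_jb_j$.
\end{proof}

We can now define the mechanism.
Let $D_i$ be the expected distance between $x_i$ and the facility of $i$ in the Mixed Rule, and let $\bar x=\max_jx_j$.

\begin{mechanism}[Capped Proportional Mechanism]\label{mech:final}
If $\OPT=0$, run the Mixed Rule.
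Otherwise, let $\epsilon$ be the largest number of the form $2^{-h}/(16n)$, with $h=0,1,\dots$, for which the numbers
\[
b_i'=b_i+\epsilon\,\big(D_i-(\bar x-x_i)\big)
\]
satisfy $0<\kappa b_i'\le\Sigma:=\sum_jb'_j$ for all $i$.
With probability $1-\epsilon$, run the Mixed Rule.
With probability $\epsilon$, do the following.
\begin{enumerate}
\item[(i)] Place facility $m$ at $\bar x+\Sigma/(\epsilon\kappa)$ and all other facilities at $\bar x$.
\item[(ii)] Assign to facility $m$ a random set of exactly $\kappa$ agents that contains each $i$ with probability $\kappa b_i'/\Sigma$.
Serve the remaining agents at $\bar x$.
\end{enumerate}
\end{mechanism}

The number $\epsilon$ exists by Lemma~\ref{lem:mixed}(iii).
The probabilities in step (ii) are at most $1$ and add up to $\kappa$.
To draw the set, lay out consecutive half-open intervals of these lengths on $[0,\kappa)$ and select those that meet a uniformly random translate of $\mathbb Z$.
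By the definition of $\kappa$, no capacity is exceeded.

\begin{theorem}\label{thm:main}
For every $m\ge1$ and $\gamma>0$ there is a constant $C(m,\gamma)$ with the following property.
For every $n$ and all integer capacities with $\min_fc_f\ge\gamma n$ and $\sum_fc_f\ge n$, the $m$-CFLP on the real line admits a randomized mechanism without payments that is truthful in expectation and satisfies
\[
\EE[SC]\le C(m,\gamma)\cdot\OPT\qquad\text{for every }\vec x\in\RR^n .
\]
The mechanism can be chosen to be anonymous in distribution.
\end{theorem}

\begin{proof}
For $m=1$, the median is truthful and optimal.
Let $m\ge2$ and $n_0=\max\{2/\gamma,\,8(E_0+E_1)\}$.

For $n\ge n_0$, we use Mechanism~\ref{mech:final}.
If $\OPT>0$, the expected distance between $x_i$ and her facility is
\[
(1-\epsilon)D_i+\epsilon(\bar x-x_i)+b_i'=D_i+b_i=u_i .
\]
If $\OPT=0$, the same holds with $\epsilon=0$, because Lemma~\ref{lem:mixed}(ii) forces $u_i=D_i=0$.
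The bound on the Social Cost thus follows from Lemma~\ref{lem:mixed}(ii).

Let $\tilde D$ refer to the final mechanism and $D$ to the Mixed Rule.
On every profile, the final mechanism runs the Mixed Rule with probability at least $1-1/(16n)$.
By Lemma~\ref{lem:mixed}(i),
\[
\tilde D(t,s)-\tilde D(s,s)\ \ge\ D(t,s)-D(s,s)-\frac{\delta}{8n}\ \ge\ u_i(t)-u_i(s).
\]
Since $\tilde D(s,s)=u_i(s)$ and $\tilde D(t,t)=u_i(t)$, we conclude that $\tilde D(t,s)\ge\tilde D(t,t)$.

For $n<n_0$, we adapt the Equal Cost mechanism of \cite{ft-concave}.
Let $r$ be the least number such that the agents can be partitioned into groups that respect the capacities and have diameter at most $r$.
Cover each group by an interval of length $r$, and serve it at a uniformly random endpoint of that interval.
Every truthful agent has expected cost $r/2\le\OPT/2$, so the ratio is at most $n_0/2$.
Suppose that an agent at $t$ reports $s$ and is at distance $h$ from the resulting interval.
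Her expected cost is $r(s)/2+h$, while $r(t)\le r(s)+h$.
So she does not gain.

Finally, relabelling the agents uniformly at random preserves truthfulness and the ratio, and it makes the mechanism anonymous in distribution.
\end{proof}

We close by returning to the Bayesian framework of \cite{azz2023}.

\begin{corollary}
Let $\vec q\in(0,1)^m$ with $\sum_fq_f\ge1$, and let $c_f=\lfloor q_f(n-1)\rfloor+1$.
There are a constant $C(\vec q)$ and, for every $n$, a truthful-in-expectation mechanism on the line with worst-case approximation ratio at most $C(\vec q)$ for the Social Cost.
Its Bayesian approximation ratio $\EE[SC]/\EE[\OPT]$ is at most $C(\vec q)$ under every joint distribution of the positions with $0<\EE[\OPT]<\infty$.
\end{corollary}

\begin{proof}
We have $c_f\ge q_fn/2$ and $\sum_fc_f>n-1$.
Apply Theorem~\ref{thm:main} with $\gamma=\min_fq_f/2$, and take expectations over the positions.
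\end{proof}

ERMs admit no such uniform bound.
When $\sum_fq_f=1$, a feasible ERM builds all the facilities at one point \cite{azz2023}.
Its limit ratio is therefore arbitrarily large for priors that concentrate near $m$ distinct points with masses $q_1,\dots,q_m$.

\section{Conclusion and Future Works}

We have shown that, on the line and for fixed percentage capacities, truthfulness in expectation costs only a constant factor in Social Cost.
This holds for any number of facilities and without any assumption on the agents' positions.

Several questions remain open.
Our constant depends on the smallest percentage capacity through Lemma~\ref{lem:ration}, and we do not know whether, for general $m$, a bound depending on $m$ alone is possible.
The backward choice of the parameters makes the constant enormous, so a mechanism with a practical ratio would need a different analysis.
Finally, it would be interesting to keep all the facilities within the range of the reports, and to treat higher dimensions, where the monotonicity of the Rationing Rule is no longer available.

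\end{document}
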